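# How Far Can the Gradient Rebound? Sharp Condition-Free Bounds for Randomized Iterative Least Squares Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized iterative least squares solvers are tracked and stopped using the norm of the gradient. However, these solvers only guarantee a decrease in the objective, so a gradient that has become small can become large again. In this work, we determine how large. For Gaussian sketches with $p$ columns, we prove that the gradient norm after $k$ further iterations exceeds $t$ times its present value with probability at most $C\sqrt p/t$. The constant does not depend on the matrix, its dimensions, or $k$, and the bound is sharp up to a constant for all $p$, $t$ and $k$. We deduce that a moving average of squared gradient norms can exceed its typical term by a factor proportional to the window width. We also obtain a last-iterate rate that does not involve the largest singular values, and a condition-free residual guarantee for block Gaussian Kaczmarz on inconsistent systems. For discrete sketches, we show that no such rebound bound exists.

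**Keywords.** random sketching, least squares, iterative methods, stopping criterion, gradient norm, heavy tails

**AMS subject classifications.** 65F10, 65F20, 60B20, 68W20

## 1. Introduction

Least squares problems arise as subproblems in data assimilation, signal processing and experimental design, often at sizes for which the matrix cannot be held in memory. Randomized solvers address this difficulty by repeatedly minimizing the objective over a random subspace of small dimension $p$ [8, 12]. Since an outer algorithm needs to control the accuracy of each solve, such a solver needs a measure of progress. The customary measure is the norm of the gradient. Pritchard and Patel [12] showed how to estimate a moving average of its square from the sketches that the solver already computes, and they built a stopping condition on this estimate.

Unfortunately, the gradient norm is not monotone. For a deterministic solver it can behave arbitrarily: the residual norms of conjugate gradients can follow any positive sequence until termination [10, Section 18]. For the randomized solver, the analysis in [12] bounds later gradients through the decrease of the objective, which permits growth by a factor equal to the condition number. This leaves a basic question about the tracked quantity. *Once the gradient is small, how large can it be later?*

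In this work, we answer this question for Gaussian sketches. At any given later iteration, the growth factor is at worst of order $\sqrt p$ times a variable with a Cauchy tail, whatever the conditioning and however many iterations have passed (Theorem 3.1). Neither the factor $\sqrt p$ nor the tail can be improved. The tail matters for tracking, because it is heavy enough for averaging to amplify the rebounds (Corollary 5.1). The result also distinguishes between sketches that the Johnson–Lindenstrauss framework of [12] treats alike. With the sketches of Achlioptas [1], the gradient can grow by any factor with probability arbitrarily close to one (Theorem 5.4).

The closest earlier results are the convergence rates of Dereziński and Rebrova [5] and the last-iterate bounds of Dereziński and Dong [3, 4]. In our setting, the former control the objective, and [4] shows that its expected decrease at iteration $k+1$ is at most $3/(k+1)$ times the initial optimality gap. Our result differs from these in two ways.

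First, we compare the gradient with an earlier gradient, and not with an optimality gap. Passing from one comparison to the other costs a condition number. Stewart [14] bounds a single oblique projection uniformly over diagonal weights, but his bound depends on the sketch and does not control long products.

Second, those analyses use second moments, whereas even the first moment of the growth factor has no uniform bound. The underlying heavy tail is familiar from sketch-and-solve without oversampling (see, e.g., [7]). Our contribution is to show that no spectrum and no number of iterations makes it worse. To our knowledge, no bound on this growth that is uniform in the matrix and the iteration count was previously known.

The paper proceeds as follows. In Section 2, we collect notation. In Section 3, we formulate the problem and state the main result. In Section 4, we prove it. In Section 5, we derive its consequences and treat other sketches. In Section 6, we conclude.

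## 2. Notation

| Symbol | Description |
|---|---|
| $A,\ b,\ B$ | A matrix in $\mathbb R^{m\times n}$, a vector in $\mathbb R^m$, and a positive definite matrix in $\mathbb R^{m\times m}$. |
| $H$ | A positive semidefinite matrix, usually $A^\top BA$, with eigenvalues $h_1\ge\dots\ge h_n$. |
| $S,\ S_k$ | Independent, identically distributed sketches in $\mathbb R^{n\times p}$. |
| $\mathcal F_k$ | The $\sigma$-algebra generated by $S_1,\dots,S_k$. |
| $g_k$ | The gradient $A^\top B(Ax_k-b)$. |
| $\Vert\cdot\Vert$ | The Euclidean norm. |
| $\rho_k^\lambda$ | The moving average $\lambda^{-1}\sum_{i=k-\lambda+1}^k\Vert g_i\Vert^2$. |
| $v_J$ | The vector $v$ with its entries outside the index set $J$ set to zero. |
| $N,\ \chi_p$ | Independent standard normal and chi variables, the latter with $p$ degrees of freedom. |
| $Y_p$ | The ratio $\chi_p^2/N^2$. |
| $e_j(K)$ | The $j$th elementary symmetric polynomial of the eigenvalues of $K$, with $e_0=1$. |
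| $\theta_j(K)$ | The ratio $e_{j+1}(K)/e_j(K)$. We write $\theta_j=\theta_j(H)$ and $\theta=\theta_p$. |
| $C,\ c$ | Positive absolute constants, which may change from line to line. |

## 3. Problem Formulation & Main Result

We consider $\min_x\|Ax-b\|_B^2$, with no restriction on the shape or rank of $A$. With $H=A^\top BA$, the solver of [12] is

$$x_k=x_{k-1}-S_k(S_k^\top HS_k)^\dagger S_k^\top g_{k-1}.$$

Its gradients therefore satisfy

$$g_k=T(S_k)\,g_{k-1},\qquad T(S)=I-HS(S^\top HS)^\dagger S^\top. \tag{3.1}$$

We study (3.1) for an arbitrary $H\succeq0$ and an arbitrary deterministic $g_0\ne0$. Every pair with $H\succ0$ comes from a least squares problem: take $A=H^{1/2}$, $B=I$, $b=0$ and $x_0=H^{-1}g_0$. Except in Section 5.4, the sketches have independent standard normal entries. Their scale is immaterial, since $T(aS)=T(S)$ for $a\neq 0$.

**Theorem 3.1.** *Let $p,k\ge1$ and $t>0$.*

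*(a) For every $n$, every $H\succeq0$ and every $g_0$,*

$$\mathbb P\big(\|g_k\|>t\|g_0\|\big)\le \frac{C\sqrt p}{t}.$$

*(b) For every $n>p$, there are $H\succ0$ and $g_0$ for which this probability is at least $c\min\{1,\sqrt p/t\}$.*

Three features of this result deserve comment.

1. The bound can be restarted at any finite stopping time $\tau$, because the later sketches are independent of $\mathcal F_\tau$. Thus, for a risk level $\xi$ and each fixed $k$, we have $\|g_{\tau+k}\|\le C\sqrt p\,\|g_\tau\|/\xi$ with conditional probability at least $1-\xi$.

2. For $0<d<1$, integrating the tail gives $\mathbb E\|g_k\|^d\le C(1-d)^{-1}p^{d/2}\|g_0\|^d$. For $d\ge1$, the example in Section 4.1 shows that no bound uniform in $H$ exists.

3. The bound holds for each $k$ separately. It cannot hold for the maximum over $k$, because in the same example the successive gradients are asymptotically independent.

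## 4. Validity of the Rebound Bound

We first find the extremal example and show that it is essentially the worst case for one iteration (Section 4.1). Multiplying one-iteration bounds would give exponential growth in $k$, so more is needed. We therefore split the spectrum at $\theta/2$ and estimate how quickly each part contracts (Section 4.2). We then control the lower part in mean square and the upper part with a Lyapunov function of linear growth. As a result, the heavy tail is incurred only once, at the last iteration (Section 4.3).

We use two elementary facts. The first is Chebyshev's association inequality: if $Z\ge0$ is integrable and $f\ge0$ is nonincreasing, then

$$\mathbb E[Zf(Z)]\le\mathbb E[Z]\,\mathbb E[f(Z)]. \tag{4.1}$$

The second follows from $\mathbb P(Y_p>t^2)=\mathbb P(|N|<\chi_p/t)$:

$$c\min\{1,\sqrt p/t\}\le\mathbb P(Y_p>t^2)\le\sqrt p/t. \tag{4.2}$$

### 4.1. The Extremal Example and a Single Iteration

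**Lemma 4.1.** *Suppose $r=\operatorname{rank}H\le p$, and let $g_0^\perp$ be the component of $g_0$ in $\ker H$. Then $g_1,g_2,\dots$ are independent and identically distributed, and $\|g_k\|^2$ has the law of $\|g_0^\perp\|^2(1+\chi_r^2/\chi^2_{p-r+1})$, with independent numerator and denominator.*

*Proof.* Let the columns of $F$ be an orthonormal basis of $\operatorname{col}(H)$. The Gaussian matrix $R=F^\top S$ has full row rank almost surely, so $HS(S^\top HS)^\dagger=F(R^\dagger)^\top$. Hence

$$T(S)g=g^\perp-F(R^\dagger)^\top S^\top g^\perp .$$

This vector depends on $g$ only through $g^\perp$, and its own component in $\ker H$ is $g^\perp$. Thus $g_k=T(S_k)g_0^\perp$.

Since $S^\top g^\perp$ is independent of $R$, the squared norm of the second term has the law of $\|g^\perp\|^2z^\top(RR^\top)^{-1}z$, where $z\in\mathbb R^r$ is an independent standard normal vector. By [11, Theorem 3.2.12], $\|z\|^2/z^\top(RR^\top)^{-1}z$ is a $\chi^2_{p-r+1}$ variable independent of $z$. ∎

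The ratio $\chi_r^2/\chi_{p-r+1}^2$ is stochastically at most $Y_p$. By (4.2), Theorem 3.1(a) therefore holds when $\operatorname{rank}H\le p$.

When $\operatorname{rank}H\ge p$, the matrix $S^\top HS$ is almost surely invertible. The gradients generated by $H+\varepsilon I$ then converge almost surely to those generated by $H$ as $\varepsilon\to0$. We apply this observation twice, each time with Fatou's lemma.

First, take $H$ of rank $p$ and a unit vector $g_0\in\ker H$. For the problems $H+\varepsilon I$,

$$(\|g_1\|^2,\dots,\|g_k\|^2)\ \text{ converges to $k$ independent copies of }1+Y_p. \tag{4.3}$$

Together with (4.2), **this proves Theorem 3.1(b).**

Second, it now suffices to prove Theorem 3.1(a) for $H\succ0$ and $n>p$. We assume this for the rest of Section 4. By rotational invariance, we also take $H=\operatorname{diag}(h_1,\dots,h_n)$.

**Lemma 4.2.** *For every unit vector $g$, the variable $\|T(S)g\|^2$ is stochastically at most $2+Y_p$. In particular, $\mathbb P(\|T(S)g\|>t)\le C\sqrt p/t$.*

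*Proof.* The matrix $T(S)$ is unchanged when $S$ is multiplied on the right by an orthogonal matrix. We choose this matrix as a function of $S^\top g$, which is independent of $(I-gg^\top)S$. We may then write $S=[Z,\ s]$ with $s=\chi g+\zeta$. Here $\chi\sim\chi_p$, the vector $\zeta$ and the $p-1$ columns of $Z$ are standard normal in $g^\perp$, and all of these are independent.

Let $K=H-HZ(Z^\top HZ)^{-1}Z^\top H$. Orthogonalizing $s$ against $Z$ in the $H$ inner product, and using $Z^\top g=0$, gives

$$T(S)g=g-\chi y,\qquad y=\frac{Ks}{s^\top Ks}.$$

Let $u$ be a unit eigenvector of $K$ for its largest eigenvalue $\nu$, chosen as a function of $Z$. Put $y_0=s/\|s\|^2$ and $y_1=u/(u^\top s)$. Then

$$\|y\|^2\le\frac{\nu}{s^\top Ks}=y^\top y_1,\qquad y^\top y_0=y_1^\top y_0=\|s\|^{-2}.$$

Hence $(y-y_0)^\top(y-y_1)\le0$. This says that $T(S)g$ lies in the ball having $a_0=g-\chi y_0$ and $a_1=g-\chi y_1$ as the ends of a diameter. Therefore

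$$\|T(S)g\|^2\le\tfrac14\big(\|a_0+a_1\|+\|a_0-a_1\|\big)^2\le\|a_0\|^2+\|a_1\|^2 .$$

Since $\chi=s^\top g$, the vector $a_0$ is an orthogonal projection of $g$, so $\|a_0\|\le1$.

To bound $a_1$, condition on $Z$ and write $u=g\cos\alpha+u'\sin\alpha$, with $u'$ a unit vector orthogonal to $g$. Let $N=\zeta^\top u'$ and $\varphi=\arctan(N/\chi)$. Then

$$a_1=\frac{(Ng-\chi u')\sin\alpha}{\chi\cos\alpha+N\sin\alpha},\qquad\text{so}\qquad\|a_1\|\le\frac1{|\cos(\varphi-\alpha)|}.$$

The density of $\varphi$ on $(-\pi/2,\pi/2)$ is proportional to $\cos^{p-1}\varphi$, which is even and nonincreasing in $|\varphi|$. For $t\ge1$, the set $\{|\cos(\varphi-\alpha)|<1/t\}$ is an arc modulo $\pi$ of length $2\arcsin(1/t)$. Such an arc has the largest probability when it is centered at zero. Hence

$$\mathbb P(\|a_1\|>t)\le\mathbb P(|\sin\varphi|<1/t)=\mathbb P(1+Y_p>t^2).$$

This proves the first claim, and (4.2) gives the second. ∎

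### 4.2. Contraction on the Two Parts of the Spectrum

Let $z_1,\dots,z_p$ be the columns of $S$ and let $s_1,\dots,s_n\in\mathbb R^p$ be its rows. Define

$$G=S^\top HS,\qquad X=\operatorname{tr}G^{-1},\qquad P=H^{1/2}SG^{-1}S^\top H^{1/2},\qquad Q=I-P .$$

The matrices $P$ and $Q$ are orthogonal projections. We also need the successive Schur complements

$$H_0=H,\qquad H_l=H_{l-1}-\frac{H_{l-1}z_lz_l^\top H_{l-1}}{z_l^\top H_{l-1}z_l}.$$

Almost surely, $H_l$ is positive semidefinite of rank $n-l$. Moreover, $H_p=H^{1/2}QH^{1/2}$ and $1/(G^{-1})_{pp}=z_p^\top H_{p-1}z_p$.

The scales of these matrices are set by the ratios $\theta_j$, which also govern volume sampling [6, 9]. By Newton's inequalities, $\theta_j(K)$ is nonincreasing in $j$ for every $K\succeq0$. The following lemma is proved in Appendix A.

**Lemma 4.3.** *(a) If $r\in\{1,2,3\}$ and $p-1+r\le n$, then*

$$\mathbb E\big[1/e_r(H_{p-1})\big]\le \frac{C}{p^r\,\theta_{p-1}\cdots\theta_{p+r-2}}.$$

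*(b) If $(l,d)$ is $(p-1,0)$, $(p-1,1)$ or $(p,0)$, then $\mathbb P\big(\theta_d(H_l)>xp\,\theta_{l+d}\big)\le Cx^{-1/2}$ for all $x>0$.*

With this lemma, we can estimate $G^{-1}$. Let $z\in\mathbb R^p$ be standard normal and independent of $S$, and put

$$\gamma=z^\top G^{-1}z,\qquad w(x)=\mathbb E\Big[\frac{\gamma}{1+x\gamma}\Big],\qquad w_*=(\theta_{p-1}\theta_p)^{-1/2}.$$

The function $w(x)$ is nonincreasing, $xw(x)$ is nondecreasing, and $w(0)=\mathbb EX$.

**Lemma 4.4.** *(a) $w(\theta)\ge cw_*$.*

*(b) $\mathbb E\big[X/\sqrt{1+\theta X}\big]\le Cw_*$.*

*(c) If $n\ge p+2$, then $w(0)\le Cw(\theta_{p+1})<\infty$.*

*Proof.* By rotational invariance, $\gamma$ has the law of $\chi_p^2/D$, where $D=z_p^\top H_{p-1}z_p$ is independent of $\chi_p$. Let

$$\Lambda(u)=\mathbb E\,e^{-uD/2}=\mathbb E\det(I+uH_{p-1})^{-1/2}.$$

(a) Writing $1/y=\frac12\int_0^\infty e^{-uy/2}du$ gives

$$w(\theta)=\mathbb E\Big[\frac{\chi_p^2}{D+\theta\chi_p^2}\Big]=\frac p2\int_0^\infty(1+u\theta)^{-p/2-1}\Lambda(u)\,du .$$

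By Lemma 4.3(b), there is an absolute $C_1\ge1$ such that, with probability at least $1/2$, both $\theta_0(H_{p-1})\le C_1p\theta_{p-1}$ and $\theta_1(H_{p-1})\le C_1p\theta$. Put $u_0=1/(2C_1p\theta)$. Since $e_r(K)\le\theta_0(K)\theta_1(K)^{r-1}$ for $r\geq 1$, on this event we have

$$\det(I+u_0H_{p-1})=\sum_{r\ge0}u_0^re_r(H_{p-1})\le1+2u_0\theta_0(H_{p-1})\le2\theta_{p-1}/\theta .$$

Thus, for $u\le u_0$, we have $\Lambda(u)\ge c\sqrt{\theta/\theta_{p-1}}$ and $(1+u\theta)^{-p/2-1}\ge e^{-1}$. Integrating over $[0,u_0]$ proves (a).

For the other two parts we need a tail bound. For any $a>0$, we have $\mathbb P(D<a)\le e^{1/2}\Lambda(1/a)$. We combine this with $\det(I+uK)\ge u^re_r(K)$, Jensen's inequality and Lemma 4.3(a). Taking $a=\chi_p^2/y$ and averaging over $\chi_p$ gives

$$\mathbb P(\gamma>y)\le C\big(y^r\,\theta_{p-1}\cdots\theta_{p+r-2}\big)^{-1/2},\qquad r\in\{1,2,3\},\quad p-1+r\le n. \tag{4.4}$$

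(b) Let $\Psi(y)=\min\{y,\sqrt y\}$. The cases $r=1,2$ of (4.4) give $\mathbb P(\theta\gamma>y)\le C\theta w_*\min\{y^{-1/2},y^{-1}\}$. Hence

$$\mathbb E\Psi(\theta\gamma)=\int_0^\infty\Psi'(y)\,\mathbb P(\theta\gamma>y)\,dy\le C\theta w_* .$$

Given $G$, the variable $\gamma/X$ is a convex combination of squared standard normals. Since $\Psi$ is concave and $\Psi(ay)\ge\min\{1,a\}\Psi(y)$,

$$\mathbb E[\Psi(\theta\gamma)\mid G]\ge\mathbb E[\Psi(\theta XN^2)\mid G]\ge c\,\Psi(\theta X)\ge \frac{c\,\theta X}{\sqrt{1+\theta X}}.$$

Taking expectations proves (b).

(c) The case $r=3$ of (4.4) gives

$$w(0)=\mathbb E\min\{\gamma,1/\theta_{p+1}\}+\int_{1/\theta_{p+1}}^\infty\mathbb P(\gamma>y)\,dy\le2w(\theta_{p+1})+Cw_* .$$

By (a), $w_*\le Cw(\theta)\le Cw(\theta_{p+1})$. Finally, $w(\theta_{p+1})\le1/\theta_{p+1}<\infty$. ∎

We next transfer these estimates from the independent vector $z$ to the rows of $S$, using a rank-one update in the spirit of [5]. Put

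$$\ell_i=s_i^\top G^{-1}s_i,\qquad w_i=\mathbb E\ell_i,\qquad q_i=\mathbb EP_{ii}=h_iw_i .$$

**Lemma 4.5.** *If $f\ge0$ is nonincreasing and $xf(x)$ is nondecreasing, then $\mathbb E[\ell_if(X)]\le\mathbb E[Xf(X)]$. Moreover, $w(h_i)\le w_i\le w(0)$.*

*Proof.* The matrix $G'=G-h_is_is_i^\top$ is independent of $s_i$, and it is almost surely invertible because $n>p$. Let $X'=\operatorname{tr}G'^{-1}$ and $\gamma_i=s_i^\top G'^{-1}s_i$, so that $\mathbb E[\gamma_i\mid G']=X'$.

The Sherman–Morrison formula gives $\ell_i=\gamma_i/(1+h_i\gamma_i)$. Since $G\preceq(1+h_i\gamma_i)G'$, we also have $X\ge\tilde X:=X'/(1+h_i\gamma_i)$. Therefore

$$\ell_if(X)\le\frac{\gamma_i}{X'}\,\tilde Xf(\tilde X).$$

Given $G'$, the quantity $\tilde Xf(\tilde X)$ is nonincreasing in $\gamma_i$. By (4.1),

$$\mathbb E[\ell_if(X)]\le\mathbb E[\tilde Xf(\tilde X)]\le\mathbb E[Xf(X)].$$

Taking $f=1$ gives $w_i\le w(0)$. Lastly, $\gamma_i$ has the law of $z^\top G'^{-1}z\ge\gamma$, which gives $w_i\ge w(h_i)$. ∎

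We now split the spectrum into

$$J=\{i:h_i>\theta/2\},\qquad L=\{i:h_i\le\theta/2\}.$$

**Lemma 4.6.** *If $i\in J$, then $q_i\ge c\,\theta w_*$. If $i\in L$, then $w(0)<\infty$ and $w_i\ge c\,w(0)$.*

*Proof.* For $i\in J$, Lemmas 4.5 and 4.4(a) give

$$q_i\ge h_iw(h_i)\ge\tfrac\theta2w(\theta/2)\ge\tfrac\theta2 w(\theta)\ge c\,\theta w_*.$$

For $i\in L$, let $e_j'$ be the elementary symmetric polynomials of the eigenvalues other than $h_i$, so that $e_j(H)=e_j'+h_ie'_{j-1}$. From $2h_i\le\theta$ we get

$$2h_ie_p'\le2h_ie_p(H)\le e_{p+1}(H)=e'_{p+1}+h_ie_p'.$$

Hence $e'_{p+1}\ge h_ie_p'>0$. It follows that $n\ge p+2$ and $e_{p+1}(H)\le2e'_{p+1}$. Since $e_{p+2}(H)\ge h_ie'_{p+1}$, we obtain $h_i\le2\theta_{p+1}$. By Lemmas 4.5 and 4.4(c),

$$w_i\ge w(2\theta_{p+1})\ge\tfrac12w(\theta_{p+1})\ge c\,w(0),$$

and $w(0)$ is finite. ∎

### 4.3. Arbitrarily Many Iterations

Let $\psi_k=H^{-1/2}g_k$. Then (3.1) becomes $\psi_k=Q_k\psi_{k-1}$, where the $Q_k$ are independent copies of $Q$.

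We will use the following symmetry. Multiplying row $i$ of $S$ by a sign $\epsilon_i$, for each $i$, preserves the law of $S$ and the values of $G$ and $\ell_i$. It replaces $Q_{ij}$ by $\epsilon_i\epsilon_jQ_{ij}$. In particular, $\mathbb EQ=I-\operatorname{diag}(q_i)$.

**Near-Monotonicity of the Expected Decrease.** Define

$$E_k=\mathbb E\sum_iq_i\psi_{k,i}^2=\mathbb E\sum_iw_ig_{k,i}^2=\mathbb E\|\psi_k\|^2-\mathbb E\|\psi_{k+1}\|^2 .$$

The next proof separates the second-moment recursion into a decaying term and a convolution, as is common in the analysis of stochastic gradient methods [2, 3].

**Lemma 4.7.** *For $0\le j\le k$, we have $E_k\le2E_j$.*

*Proof.* By the sign symmetry, $\mathbb E[Q_{ia}Q_{ia'}]=0$ for $a\ne a'$. Hence the vectors $v_k=(\mathbb E\psi_{k,i}^2)_i$ satisfy $v_k=Wv_{k-1}$, where $W_{ia}=\mathbb EQ_{ia}^2$. The matrix $W$ is symmetric and entrywise nonnegative. Write it as the sum of its diagonal part $W_d$ and its off-diagonal part $W_o$.

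Let $q=(q_i)_i$. Since $\sum_aQ_{ia}^2=Q_{ii}$ and $Q_{ii}-Q_{ii}^2\le P_{ii}$, we have $W\mathbf 1=\mathbf 1-q$ and $W_o\mathbf 1\le q$, entrywise. For any $r\ge1$,

$$W^r=W_d^r+\sum_{l=0}^{r-1}W_d^{\,r-1-l}\,W_o\,W^l .$$

The entries of $W_d$ lie in $[0,1]$, so

$$W^rq\le q+W_o\sum_{l=0}^{r-1}W^l(I-W)\mathbf 1=q+W_o(\mathbf 1-W^r\mathbf 1)\le2q .$$

Therefore $E_k=(W^{k-j}q)^\top v_j\le2E_j$. ∎

**Uniform Control of the Two Parts.** Lemma 4.7 is enough for the lower part of the spectrum. It is not enough for the upper part, because $w(0)/w_*$ can be arbitrarily large. There we use a function that is quadratic near zero and linear at infinity, so that Lemma 4.4(b) can take the place of a bound on $w(0)$.

**Lemma 4.8.** *If $\|g_0\|=1$, then $\mathbb E\|g_{k,L}\|^2\le C$ and $\sqrt\theta\,\mathbb E\|\psi_{k,J}\|\le C$ for all $k\ge0$.*

*Proof.* Each claim is trivial if its index set is empty. For the first, Lemmas 4.6, 4.7 and 4.5 give

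$$c\,w(0)\,\mathbb E\|g_{k,L}\|^2\le E_k\le2E_0\le2w(0)<\infty.$$

For the second, let $V_k=\sqrt{1+\theta\|\psi_{k,J}\|^2}$ and $\bar q=\min_{i\in J}q_i$. We condition on $\mathcal F_{k-1}$, write $\psi,g,V$ for the values at iteration $k-1$, and take $S=S_k$. Then

$$\psi_{k,J}=(Q\psi_J)_J-\sum_{i\in L}\psi_i\,(P_{\cdot i})_J ,$$

where $P_{\cdot i}$ is column $i$ of $P$.

Give the rows in $L$ independent random signs. This fixes the first term and attaches an independent sign to each term of the sum. Moreover, $\psi_i^2\|P_{\cdot i}\|^2=\psi_i^2P_{ii}=g_i^2\ell_i$. Put $\Xi=\theta\sum_{i\in L}g_i^2\ell_i$. Jensen's inequality over the signs, followed by concavity of the square root, gives

$$\mathbb EV_k\le\mathbb E\sqrt{1+\theta\|Q\psi_J\|^2+\Xi}\le\mathbb E\sqrt{1+\theta\|Q\psi_J\|^2}+\mathbb E\big[\sqrt{1+\Xi}-1\big]. \tag{4.5}$$

Since $\mathbb E\|Q\psi_J\|^2\le(1-\bar q)\|\psi_J\|^2$, the first term on the right of (4.5) is at most

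$$\sqrt{V^2-\bar q(V^2-1)}\le V-\frac{\bar q(V^2-1)}{2V}\le V-\frac{\bar q}2(V-1).$$

For the second term, let $f=(1+\theta X)^{-1/2}\le1$. By the arithmetic–geometric mean inequality,

$$\sqrt{1+\Xi}-1\le\tfrac12\big(f\,\Xi+f+1/f-2\big)\le\tfrac12\big(f\,\Xi+1/f-f\big)=\tfrac12 f\,(\Xi+\theta X).$$

By Lemmas 4.5, 4.4(b) and 4.6, in this order, its expectation is at most

$$\tfrac12(1+\|g_L\|^2)\,\theta\,\mathbb E[Xf]\le C\theta w_*(1+\|g_L\|^2)\le C\bar q\,(1+\|g_L\|^2).$$

We now remove the conditioning and use the first claim. This yields

$$\mathbb E[V_k-1]\le(1-\bar q/2)\,\mathbb E[V_{k-1}-1]+C\bar q .$$

The definition of $J$ gives $V_0\le\sqrt3$, so $\mathbb EV_k\le C$ for all $k$. ∎

**The Last Iteration.** We can now prove the upper bound.

*Proof of Theorem 3.1(a).* Let $\|g_0\|=1$ and $S=S_k$. We have

$$g_k=T(S)\,g_{k-1,L}+H^{1/2}Q\,\psi_{k-1,J}.$$

Lemma 4.2 applies to the first term. The squared norm of the second term is at most

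$$\|H^{1/2}Q\|_F^2\,\|\psi_{k-1,J}\|^2=\operatorname{tr}(H_p)\,\|\psi_{k-1,J}\|^2 ,$$

and $\operatorname{tr}H_p=\theta_0(H_p)$ is controlled by Lemma 4.3(b). A union bound gives

$$\mathbb P\big(\|g_k\|>t\mid\mathcal F_{k-1}\big)\le\frac{C\sqrt p}{t}\Big(\|g_{k-1,L}\|+\sqrt\theta\,\|\psi_{k-1,J}\|\Big). \tag{4.6}$$

Taking expectations and applying Lemma 4.8 completes the proof. ∎

## 5. Consequences for Tracking and Stopping

We now address four questions.

| Section | Question | Answer |
|---|---|---|
| 5.1 | Does averaging suppress rebounds? | It can amplify them. A moving median cannot. |
| 5.2 | How quickly does the gradient become small? | At a rate free of the $\lfloor p/2\rfloor$ largest eigenvalues. |
| 5.3 | How accurate is left sketching on inconsistent systems? | Within a factor of order $\sqrt p$, in probability. |
| 5.4 | Is the Johnson–Lindenstrauss property enough? | No. |

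### 5.1. Moving Averages

**Corollary 5.1.** *Let $k\ge\lambda$ and $\|g_0\|=1$.*

*(a) For every $H\succeq0$,*

$$\mathbb P(\rho_k^\lambda>t^2)\le\frac{C\sqrt{p\lambda}}t,\qquad\mathbb P\Big(\operatorname*{median}_{k-\lambda<i\le k}\|g_i\|^2>t^2\Big)\le\frac{C\sqrt p}t .$$

*(b) For the problems in (4.3), $\rho_k^\lambda$ converges in law, as $\varepsilon\to0$, to $1+\lambda\bar\chi^2/N^2$. Here $\bar\chi$ is the mean of $\lambda$ independent copies of $\chi_p$, independent of $N$. In particular, the worst-case value of $\mathbb P(\rho_k^\lambda>t^2)$ is of order $\min\{1,\sqrt{p\lambda}/t\}$.*

*Proof.* (a) Let $y=\lambda t^2$. Integrating Theorem 3.1(a) gives $\mathbb E\min\{\|g_i\|^2,y\}\le C\sqrt{py}$. If $\rho_k^\lambda>t^2$, then these truncated variables sum to at least $y$ over the window. Markov's inequality gives the first bound. If the median exceeds $t^2$, then at least $\lambda/2$ terms do. Markov's inequality for their number gives the second bound.

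(b) By (4.3), the limit is $1+\lambda^{-1}\sum_i\chi_{(i)}^2/N_i^2$, where $\chi_{(i)}\sim\chi_p$, the $N_i$ are standard normal, and all are independent. For $a,u\ge0$, we have $\mathbb E\exp(-ua^2/(2N^2))=e^{-a\sqrt u}$. Hence, given the $\chi_{(i)}$, the sum has the law of $(\sum_i\chi_{(i)})^2/N^2$.

Finally, $\mathbb E\bar\chi\ge c\sqrt p$ and $\mathbb E\bar\chi^2\le p$. The Paley–Zygmund inequality gives $\mathbb P(\bar\chi\ge c\sqrt p)\ge c$, and the lower bound follows. ∎

In this example, a typical term of the average is of order $p$, while the average is of order $p\lambda$. Moreover, the limiting law does not concentrate as $\lambda$ grows. This is compatible with the tail bounds in [12], which concern the error in estimating $\rho_k^\lambda$. It shows that $\rho_k^\lambda$ itself can be a poor summary of progress when the spectrum has a large gap after its $p$th eigenvalue.

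### 5.2. A Last-Iterate Rate for the Gradient

**Corollary 5.2.** *Let $g_0\in\operatorname{col}(H)$, as is the case for every least squares problem, and let $\Delta=g_0^\top H^\dagger g_0$ be the initial optimality gap. For $k\ge1$,*

$$\mathbb P\Big(\|g_k\|^2>t^2\,\frac{\Delta}{k}\sum_{i>p/2}h_i\Big)\le\frac Ct .$$

*Proof.* Restricting to $\operatorname{col}(H)$, we may assume $H\succ0$. If $n\le p$, then $g_k=0$, so we assume $n>p$. Since $\sum_jE_j\le\|\psi_0\|^2=\Delta$, Lemma 4.7 gives $E_{k-1}\le2\Delta/k$. By Lemma 4.6 and $w(0)\ge cw_*$,

$$\mathbb E\big[\|g_{k-1,L}\|^2+\theta\|\psi_{k-1,J}\|^2\big]\le \frac{CE_{k-1}}{w_*}\le \frac{C\theta_{p-1}\Delta}k .$$

In view of (4.6), it remains to check that $p\theta_{p-1}\le2\sum_{i>p/2}h_i$, which is an inequality from [9]. The numbers $\pi_i^{(p)}$ of Appendix A, formed from $H$, sum to $p$ and satisfy $\pi_i^{(p)}\le\min\{1,h_i/\theta_{p-1}\}$. Hence $p\le p/2+\sum_{i>p/2}h_i/\theta_{p-1}$, as required. ∎

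For comparison, [4] gives $E_k\le3\Delta/(k+1)$ for any sketch distribution. Converting this directly into a bound on $\mathbb E\|g_k\|^2$ costs the factor $\max_ih_i/q_i\ge h_1$. For $p\ge2$, the bound of Corollary 5.2 does not involve $h_1$. We do not claim that its dependence on $p$ is optimal.

### 5.3. Left Sketching of Inconsistent Systems

Block Gaussian Kaczmarz uses Gaussian sketches $S_k\in\mathbb R^{m\times p}$ in the update

$$x_k=x_{k-1}-(S_k^\top A)^\dagger S_k^\top(Ax_{k-1}-b).$$

On an inconsistent system it generally does not converge. The bound on its limiting error in [13, Theorem 2.7] depends on the conditioning of $A$ and requires $p$ to be at most a fixed fraction of $n$. For the residual, neither restriction is needed.

**Corollary 5.3.** *Suppose $\delta=\min_x\|Ax-b\|>0$. For every $p$ and $x_0$, block Gaussian Kaczmarz satisfies*

$$\limsup_{k\to\infty}\ \mathbb P\big(\|Ax_k-b\|>t\delta\big)\le\frac{C\sqrt p}t .$$

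*If $\operatorname{rank}A=p$, the probability is at least $c\min\{1,\sqrt p/t\}$ for every $k\ge1$.*

*Proof.* The residuals satisfy (3.1) with $H=AA^\top$. Split the initial residual into its components in $\operatorname{col}(H)$ and $\ker H$, and evolve each by (3.1). The first tends to zero in probability by Corollary 5.2. The second starts with norm $\delta$, and Theorem 3.1(a) applies to it. The lower bound follows from Lemma 4.1 and (4.2). ∎

### 5.4. Other Sketches

The hypothesis of the next theorem holds for every discrete sketch distribution that is not identically zero. This includes coordinate blocks and the Achlioptas sketches used in [12].

**Theorem 5.4.** *Let $n\ge p+2$. Suppose the sketches are independent and identically distributed, with $\beta=\mathbb P(v\in\operatorname{col}(S))>0$ for some unit vector $v$. Then, for every $t>0$ and $k\ge1$,*

$$\sup_{H\succ0,\ g_0\ne0}\mathbb P\big(\|g_k\|>t\|g_0\|\big)\ge1-(1-\beta)^k .$$

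*Proof.* Let $\mathcal U$ be a uniformly random $p$-dimensional subspace of $v^\perp$. For fixed $S$, the projection of $\operatorname{col}(S)$ onto $v^\perp$ has dimension at most $p$, so it almost surely meets $\mathcal U^\perp$ only at zero. By Fubini's theorem, we can fix $\mathcal U$ such that

$$\operatorname{col}(S)\cap\mathcal U^\perp\subseteq\operatorname{span}(v)\quad\text{almost surely.} \tag{5.1}$$

Let $\Pi$ be the orthogonal projection onto $\mathcal U^\perp$. Since $n-p\ge2$, there is a unit vector $v'\in\mathcal U^\perp$ orthogonal to $v$. For $a>0$, put

$$y=v+2tv',\qquad H=a(I-\Pi)+yy^\top+\Pi-vv^\top,\qquad g_0=v .$$

Then $H\succ0$, $Hv=y$ and $v^\top y=1$.

Let $\iota$ be the indicator of $v\in\operatorname{col}(S)$. Let the columns of $F$ be a basis of $\operatorname{col}(S)$ if $\iota=0$, and of $\operatorname{col}(S)\cap y^\perp$ if $\iota=1$. In the second case, these columns are $H$-orthogonal to $v$. In both cases,

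$$T(S)=I-\iota\,yv^\top-HF(F^\top HF)^{-1}F^\top .$$

The matrix $F$ does not depend on $a$, and $(I-\Pi)F$ has full column rank by (5.1). Therefore, as $a\to\infty$, the last term converges to a matrix with range in $\mathcal U$. The limit $T_\infty$ of $T(S)$ thus satisfies $\Pi T_\infty=(I-\iota\,yv^\top)\Pi$.

The matrix $I-yv^\top$ is idempotent and maps $v$ to $-2tv'$. Hence $\Pi g_k\to-2tv'$ almost surely on the event that at least one of $S_1,\dots,S_k$ has $v$ in its column space. This event has probability $1-(1-\beta)^k$, and Fatou's lemma completes the proof. ∎

This is a worst-case statement. For dense discrete sketches, $\beta$ can be very small, and the construction uses very ill-conditioned matrices.

## 6. Conclusions

We asked how far the gradient of a randomized least squares solver can rise after it has become small. For Gaussian sketches, the worst-case probability of a rise by a factor $t$ is of order $\min\{1,\sqrt p/t\}$, after one iteration and after any number of iterations. A small gradient is therefore evidence about later iterates, regardless of conditioning. The same guarantee holds for a moving median, weakens by a factor $\sqrt\lambda$ for a moving average, and fails for discrete sketches.

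We have not optimized the absolute constants. We also leave open whether $\|g_k\|$ can be compared in the same way with $\min_{j\le k}\|g_j\|$. This does not follow directly from Theorem 3.1, because the minimizing index is not a stopping time.

## Appendix A. Details for the Schur Complements

We prove Lemma 4.3 by following the characteristic polynomial through one Schur complement at a time. This device is used for volume sampling in [6].

**One column.** Fix $K\succeq0$ with eigenvalues $\mu_i$, and let $\mu_{-i}$ denote the list with $\mu_i$ removed. Let $z$ be standard normal, with coordinates $N_i$ in an eigenbasis of $K$, and put $K'=K-Kzz^\top K/(z^\top Kz)$. The matrix determinant lemma gives

$$z^\top Kz\,\det(I+uK')=\det(I+uK)\,z^\top K(I+uK)^{-1}z=\sum_i\mu_iN_i^2\prod_{a\ne i}(1+u\mu_a).$$

For $1\le j\le\operatorname{rank}K$, define

$$\pi_i^{(j)}=\frac{\mu_i\,e_{j-1}(\mu_{-i})}{e_j(K)},\qquad U_j=\sum_i\pi_i^{(j)}N_i^2 .$$

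Comparing coefficients of $u^{j-1}$ gives $z^\top Kz\,e_{j-1}(K')=e_j(K)U_j$. Hence, for $j+r\le\operatorname{rank}K$,

$$\frac{e_{j-1+r}(K')}{e_{j-1}(K')}=\frac{e_{j+r}(K)}{e_j(K)}\cdot\frac{U_{j+r}}{U_j}. \tag{A.1}$$

We have $0\le\pi_i^{(j)}\le1$ and $\sum_i\pi_i^{(j)}=j$. If $\mu_i>0$, then $\pi_i^{(j)}=\mu_i/(\mu_i+\theta_{j-1}(\mu_{-i}))$. By Newton's inequalities, $\pi_i^{(j)}$ is therefore nondecreasing in $j$.

**Proof of Lemma 4.3(a).** By the Cauchy–Schwarz inequality,

$$\mathbb E\Big[\frac{N_i^2}{U_{j+r}}\Big]\ge\frac1{\mathbb E[N_i^2U_{j+r}]}=\frac1{j+r+2\pi_i^{(j+r)}}\ge\frac1{j+r+2}.$$

The coefficients of $U_{j+r}-U_j$ are nonnegative and sum to $r$. Hence

$$\mathbb E\Big[\frac{U_j}{U_{j+r}}\Big]\le1-\frac r{j+r+2}=\frac{j+2}{j+r+2}.$$

Apply (A.1) to $K=H_0,\dots,H_{p-2}$ with $j=p-1,\dots,1$, respectively. Successive conditioning gives

$$\mathbb E\Big[\frac1{e_r(H_{p-1})}\Big]\le\frac{e_{p-1}(H)}{e_{p-1+r}(H)}\prod_{j=1}^{p-1}\frac{j+2}{j+r+2}=\frac1{\theta_{p-1}\cdots\theta_{p+r-2}}\cdot\frac{(r+2)!}{2(p+2)\cdots(p+r+1)} .$$

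For $r\le3$, the last fraction is at most $60/p^r$. ∎

**Proof of Lemma 4.3(b).** The case $l=0$ is trivial, so let $l\ge1$. Write $U_{j+1}/U_j=1+R_j$. Applying (A.1) with $r=1$ to $K=H_0,\dots,H_{l-1}$ gives

$$\theta_d(H_l)=\theta_{l+d}\prod_{j=d+1}^{d+l}(1+R_j). \tag{A.2}$$

Each factor uses a new column of $S$, and the factors are revealed in decreasing order of $j$. We bound each one conditionally on the earlier columns.

The coefficients of $U_{j+1}-U_j$ are nonnegative and sum to one. Applying (4.1) to each $N_i^2$, with the other coordinates fixed, shows that for every nonincreasing $f\ge0$,

$$\mathbb E[(U_{j+1}-U_j)f(U_j)]\le\mathbb Ef(U_j). \tag{A.3}$$

Since $1+\pi u\ge(1+u)^\pi$ for $\pi\in[0,1]$ and $u\geq0$, we also have $\mathbb Ee^{-uU_j/2}\le(1+u)^{-j/2}$. For $j\ge3$, these two facts give

$$\mathbb ER_j\le\mathbb E[1/U_j]\le\frac12\int_0^\infty(1+u)^{-j/2}du=\frac1{j-2}.$$

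For $j\in\{1,2\}$, we use the pointwise inequality

$$\mathbf 1\{R_j>x\}\le(1+U_{j+1}-U_j)\min\{1,1/(xU_j)\}.$$

By (A.3) and $\min\{1,1/y\}\le2/(1+y)$,

$$\mathbb P(R_j>x)\le4\,\mathbb E\Big[\frac1{1+xU_j}\Big]\le2\int_0^\infty e^{-u/2}(1+ux)^{-j/2}du .$$

For $j=1$, this is at most $Cx^{-1/2}$. For $j=2$, it is at most $Cx^{-3/4}$, because $1+ux\ge(ux)^{3/4}$. In particular, $\mathbb E\sqrt{1+R_2}\le C$.

Let $M$ be the product of the factors in (A.2) with $j\ge2$. Since $d+l\le p$, the product of those with $j\ge3$ has mean at most $\prod_{j=3}^p\frac{j-1}{j-2}\le p$. Conditioning on these factors and using Jensen's inequality gives $\mathbb E\sqrt M\le C\sqrt p$.

If $d=1$, Markov's inequality completes the proof. If $d=0$, we condition on all columns before the last one used, and obtain

$$\mathbb P\big(M(1+R_1)>xp\big)\le C\,\mathbb E\sqrt{M/(xp)}\le Cx^{-1/2}.\qquad∎$$
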